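# Convergence to a Single Point for Every Step-Size Exponent in (1/2, 1): Subanalytic Potentials and Learning Automata

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper shows that noisy projected subgradient learning with step sizes of order $k^{-\nu}$ converges almost surely to a single point for every $\nu\in(1/2,1)$, even when the stationary points form a continuum. The potential is assumed locally Lipschitz and subanalytic, the constraint set closed, convex and subanalytic, and the iterates bounded. The noise is a martingale difference sequence with bounded moments of some order above $2/(2\nu-1)$. The general results known to us require $\nu>2/3$, even for unconstrained analytic potentials, and the statement fails for $\nu\le1/2$.

We then treat linear reward-inaction automata with positive payoffs and the same exponents. In every finite potential game they converge almost surely to a single strategy profile if the perturbation is at most of the order of the step size. The limit is a Nash equilibrium if the perturbation is exactly of that order. In common-payoff games, convergence also holds for a constant perturbation and, with two actions per agent, for a small state-dependent one.

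## I. INTRODUCTION

Agents who learn from noisy payoffs in a potential game follow, on average, the gradient of the potential. The ODE method therefore shows that their strategies approach the *set* of stationary points. Ties in payoffs and interchangeable actions can make this set a continuum. The agents might then drift along it forever, and no profile would ever be learned.

Chasparis, Shamma and Rantzer [1] study learning automata with step sizes $1/(k^\nu+1)$, $\nu\in(1/2,1]$. They perturb the automata near pure strategies and obtain convergence to an invariant set near the stationary points, under a nondegeneracy condition on the game. We ask whether learning with such step sizes settles at *one* profile, with no nondegeneracy condition.

For analytic gradient flows, convergence to a point is a theorem of Łojasiewicz [2]. Tadić [3] extended it to stochastic gradient recursions with $\nu>3/4$, and Dereich and Kassing [4] reached $\nu>2/3$. For nonsmooth potentials, Davis et al. [5] showed that all limit points are stationary. Lai and Song [6] proved convergence of subgradient sequences with steps of order $1/k$; see also [7].

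The exponent $2/3$ is a real barrier for the Łojasiewicz method, which bounds the length $\sum\epsilon_k|\nabla f(x_k)|$ of the drift. Noise keeps the gradient at size $\sqrt{\epsilon_k}$ even near a nondegenerate minimum, so this length is infinite for $\nu\le2/3$. It is suggested in [4], whose drifts need only be comparable to a gradient, that convergence fails in general below $2/3$.

We prove that for true subgradients the threshold is $1/2$. Theorem 7.1 gives convergence of bounded iterates for every $\nu\in(1/2,1)$, with a polynomial rate. It covers every locally Lipschitz subanalytic potential and every closed convex subanalytic constraint set, under a moment condition on the noise. Theorems 8.1 and 8.2 apply the method to the automata of [1]. The first covers all finite potential games with perturbations of order at most $\epsilon(k)$. The second covers two kinds of fixed perturbation in common-payoff games. The endpoint $\nu=1$ is not treated.

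The proof does not bound any length. It pairs the recursion with Lipschitz vector fields along which the potential is nearly constant, or increases at a known rate. This yields two deterministic estimates, valid up to logarithms. A path on which the potential varies little moves at most diffusively, and no path climbs by more than the noise level. The fields come from the Lipschitz stratifications of Mostowski [8] and Parusiński [9]. These were brought to subgradient methods in [6], [7], where the iterates are compared with gradient descent on nearby strata.

Section II fixes terminology and Section III describes the learning schemes. Section IV collects known results. Section V constructs the vector fields, and Section VI derives the pathwise estimates. Section VII proves the main theorem, Section VIII applies it to games, and Section IX concludes.

*Notation:*

- $|x|$ is the Euclidean norm and $B(x,r)$ is the closed ball. For $G\subset\mathbb R$, $|G|$ is Lebesgue measure.
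- $\mathrm{Lip}\,v$ is the Lipschitz constant of $v$, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$.
- $\Delta x_k=x_{k+1}-x_k$. Time intervals $[k,l]$ consist of integers.
- $X\asymp Y$ means that $X/Y$ stays between two positive constants. The constant $C$ may change from line to line.

## II. TERMINOLOGY

*1) Games:* In a finite game, agent $i$ has an action set $\mathcal A_i$ and a payoff $R_i(\alpha)$ at each action profile $\alpha$. At a mixed profile $\sigma$, let $U_{ij}(\sigma)$ be its expected payoff from action $j$, and let $u_i=\sum_j\sigma_{ij}U_{ij}$. The profile is a *Nash equilibrium* if $U_{ij}\le u_i$ for all $i,j$.

The game is a *potential game* [10] if there is a function $\Phi$ such that each $R_i-\Phi$ is independent of $\alpha_i$. We also write $\Phi$ for its multilinear extension. In a *common-payoff game* all the $R_i$ coincide.

*2) Definable sets:* We call a set or function *definable* if it is globally subanalytic. Semialgebraic sets, bounded subanalytic sets, and analytic functions restricted to compact boxes are definable. We use the following standard facts [11].

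- First-order definitions from definable sets give definable sets.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- The frontier $\overline S\setminus S$ of a nonempty definable set has smaller dimension than $S$.
- A positive definable function of $r\in(0,1)$ exceeds $r^M$ near $0$, for some $M$.

*3) Stationary points:* Let $\partial f$ be the Clarke subdifferential of a locally Lipschitz function $f$. A point $x$ of a convex set $\mathcal X$ is *stationary* if some $g\in\partial f(x)$ satisfies $\langle g,z-x\rangle\ge0$ for all $z\in\mathcal X$. We minimize $f$, so in games $f$ is the negative of a potential.

## III. LEARNING SCHEMES

Throughout, $\nu\in(1/2,1)$.

### A. Projected subgradient recursion

Let $\mathcal X\subset\mathbb R^d$ be closed and convex, and let $x_0\in\mathcal X$. Consider
$$x_{k+1}=\Pi_{\mathcal X}[x_k-\epsilon_kg_k+w_k],\qquad g_k\in\partial f(x_k).\tag{1}$$

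**Assumption 3.1 (Steps and noise):** *We have $\epsilon_k\asymp k^{-\nu}$. For some $\mu\in(1/2,\nu)$ and all large $k$,*
$$\Big|\sum_{n=k}^{l-1}w_n\Big|\le k^{-\mu}\sqrt{l-k}\qquad(k<l\le8k).\tag{2}$$

This is a condition on a single sample path. It holds for the usual noise models.

**Lemma 3.1 (Martingale noise):** *Let $w_k$ be martingale differences with $\mathbb E|w_k|^p\le Ck^{-p\nu}$, where $p>2/(2\nu-1)$. Then (2) holds almost surely for every $\mu<\nu-1/p$.*

*Proof:* Fix $\mu<\mu'<\nu-1/p$ and a power of two $K$. By Burkholder's inequality, the sum over a dyadic block of length $T$ in $[K,16K]$ exceeds $K^{-\mu'}\sqrt T$ in norm with probability at most $CK^{-p(\nu-\mu')}$. There are $O(K)$ blocks, so almost surely this happens for only finitely many $K$. Every interval is a union of dyadic blocks, with at most two of each length. Summing over them gives (2). ∎

### B. Perturbed learning automata

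As in [1], payoffs are strictly positive, $\epsilon(k)=1/(k^\nu+1)$, and agent $i$ updates a probability vector by
$$x_i(k+1)=x_i(k)+\epsilon(k)R_i(\alpha(k))\,[e_{\alpha_i(k)}-x_i(k)].\tag{3}$$
Here $e_j$ is the $j$th unit vector. The result is projected onto the simplex at the finitely many steps where this may be needed. Given the past, the agents draw their actions independently from
$$\sigma_{ij}=(1-\zeta_i)x_{ij}+\zeta_i/|\mathcal A_i|.$$
The perturbation $\zeta_i\in[0,1]$ may depend on $k$ and $x_i(k)$. Write $\mathbb E_k$ for expectation given the past. For large $k$,
$$\mathbb E_k\Delta x_{ij}=\epsilon(k)\,[\sigma_{ij}U_{ij}(\sigma)-x_{ij}u_i(\sigma)].\tag{4}$$

## IV. BACKGROUND RESULTS

A partition into manifolds, called strata, is *compatible* with a set if the set is a union of strata. A vector field is *stratified* if at each point it is tangent to the stratum through that point.

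**Proposition 4.1 (Uniform arcs [12], [13]):** *For a definable family of subsets of a fixed ball there is a constant $C$ with the following properties. Each member has at most $C$ connected components. Any two points of a component are joined in it by a piecewise $C^1$ curve of length at most $C$.*

**Proposition 4.2 (Lipschitz stratification [8], [9]):** *Let $X\subset\mathbb R^N$ be a closed ball, with finitely many given definable subsets. There are closed definable sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^N=X$ and a constant $C_0$ such that:*

1. *Each $X^j\setminus X^{j-1}$ is empty or a smooth $j$-dimensional manifold. The components of these manifolds form a finite partition compatible with the given subsets.*
2. *Let $X^{j-1}\subset E\subset X^j$ with $E$ compact. Every stratified field $V$ on $E$ that is Lipschitz extends to a stratified field on $X$ with Lipschitz constant at most $C_0(\sup|V|+\mathrm{Lip}\,V)$.*

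**Proposition 4.3 (Projection formula [14]):** *Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz and definable. There is a finite partition $\mathcal S$ of $\mathbb R^d$ into definable $C^1$ manifolds, compatible with any finitely many given definable sets, such that each $f|_S$ is $C^1$ and*
$$\langle g,u\rangle=d(f|_S)_x(u)\qquad(x\in S,\ g\in\partial f(x),\ u\in T_xS).$$

We also need Young's estimate [15] at its critical exponent, where it loses a logarithm. A sequence $y$ is *$A$-diffusive* on $[m,n]$ if $|y_n-y_m|\le A\sqrt{n-m}$.

**Lemma 4.1 (Young's estimate):** *Let $u$ be $A$-diffusive and $y$ be $A'$-diffusive on every proper subinterval of $[k,l]$. With $T=l-k\ge1$,*
$$\Big|\sum_{n=k}^{l-1}\langle u_n-u_k,\Delta y_n\rangle\Big|\le AA'\,T\log_2(2T).$$

*Proof:* Call the sum $J(k,l)$. It vanishes for $T=1$, and
$$J(k,l)=J(k,m)+J(m,l)+\langle u_m-u_k,\,y_l-y_m\rangle .$$
Bisect repeatedly. Each of the $\lceil\log_2T\rceil$ generations contributes at most $AA'T$. ∎

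## V. TEST FIELDS

### A. Lifting a coordinate uniformly in a family

The next lemma is a quantitative form of generic Lipschitz triviality. Uniform Lipschitz stratifications of families are constructed in [16]. We derive what is needed directly from Proposition 4.2.

Write $\tau$ for the last coordinate of $\mathbb R^N$. Put $Q=[-3,3]^N$ and $Q_t=Q\cap\{\tau=t\}$.

**Lemma 5.1 (Uniform lifting):** *Consider finitely many definable families $(M^a_p)_{p\in P}$ of $C^1$ submanifolds of $\mathbb R^N$. There are a constant $C$ and a definable family of sets $G_p\subset[0,1]$, with $|G_p|\ge1/2$, such that the following holds. For $p\in P$ and $t\in G_p$ there is a field $V:Q_t\to\mathbb R^N$, tangent to each $M_p^a$, with*
$$|V|\le C,\qquad\mathrm{Lip}\,V\le C,\qquad V_\tau\equiv1 .$$

*Proof:* After a reparametrization, $P$ is bounded. We use induction on $\dim P$.

*Step 1: One stratification for the family.* Define
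$$\hat M^a=\{(p,\delta,\delta z):p\in P,\ 0<\delta<1,\ z\in M^a_p\cap(-4,4)^N\}.$$
Apply Proposition 4.2 to a large ball $X$, with the subsets $\hat M^a$ and $P\times\{0\}\times\{0\}$.

Let $P^\circ$ consist of the $p$ such that, near $(p,0,0)$, the last of these sets coincides with one stratum. The remaining points of $P$ lie in frontiers of strata of that set. Hence $\dim(P\setminus P^\circ)<\dim P$, and it suffices to treat $p\in P^\circ$ with a constant independent of $p$.

For small $\delta>0$, magnify the picture by putting $Y^j=\delta^{-1}(X^j-(p,0,0))$. Denote the new coordinates by $(p',\delta',w)$, and set
$$\pi(p',\delta',w)=w/\delta',\qquad\hat\tau=\tau\circ\pi,\qquad\hat z=(0,1,z).$$
Let $\Omega$ be the $1/2$-neighborhood of $\{\hat z:z\in Q\}$.

Suppose $q\in Y^j$ has distance at least $\varrho\in(0,1]$ from $Y^{j-1}$, and $u$ is a unit vector tangent to its stratum. Before magnification, prescribe the value $\delta u$ at this point and $0$ on $X^{j-1}$, and extend by Proposition 4.2. After magnification we obtain a stratified field $\hat V$ with
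$$\hat V(q)=u,\qquad\mathrm{Lip}\,\hat V\le2C_0/\varrho.\tag{5}$$

*Step 2: Good values.* Consider the points of $\Omega$ at which the gradient of $\hat\tau$ along the stratum has norm at most $\gamma$. Apply Proposition 4.1 in each stratum, with parameters $(p,\delta,\gamma)$. The values of $\hat\tau$ at these points form at most $C$ intervals, each of length at most $C\gamma$.

Fix $\gamma>0$ so that the $\gamma$-neighborhood $E(p,\delta)$ of these values always has measure at most $1/2$. Let $G_p$ be the set of $t\in[0,1]$ that lie outside $E(p,\delta)$ for arbitrarily small $\delta$. This is a definable family, and $|G_p|\ge1/2$ by Fatou's lemma. Fix $t\in G_p$ and such a $\delta$.

*Step 3: A field that increases $\hat\tau$.* Choose constants $1/8=\varrho_{-1}>\varrho_0>\varrho_1>\cdots$, one for each $X^j$, with all ratios $\varrho_j/\varrho_{j-1}$ small in terms of $C_0$, $\gamma$ and $N$. Let $\varrho_*$ be the last of them.

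For $z\in Q_t$, take the least $j$ with $\mathrm{dist}(\hat z,Y^j)\le\varrho_j$, and a nearest point $q\in Y^j$. Then $\mathrm{dist}(q,Y^{j-1})\ge\varrho_{j-1}/2$ and $|\hat\tau(q)-t|<\gamma$. Since $t\notin E(p,\delta)$, some unit tangent vector $u$ at $q$ has $d\hat\tau(u)>\gamma$. The field (5) then satisfies $d\hat\tau(\hat V)\ge\gamma/2$ on $B(q,2\varrho_j)$, which contains $B(\hat z,\varrho_*)$.

Take such fields $\hat V_b$ for the points of a $\varrho_*$-net of $Q_t$ of bounded size, and put
$$\hat V=\sum_bd\hat\tau(\hat V_b)\,\hat V_b.$$
This field is stratified. It is bounded and Lipschitz on $\Omega$, uniformly in $(p,\delta,t)$. It satisfies $d\hat\tau(\hat V)\ge\gamma^2/4$ at every $\hat z$ with $z\in Q_t$.

*Step 4: Freezing the parameter.* Let $(e_i)$ be an orthonormal basis of $T_pP$. Proposition 4.2 gives stratified Lipschitz fields $U_i$ on $X$ with value $(e_i,0,0)$ at $(p,0,0)$. Regard them as fields on $\Omega$, without rescaling their values. They differ from these constant vectors by $O(\delta)$, both uniformly and in Lipschitz constant. Here the implied constant may depend on $p$, so we now take $\delta$ small in terms of $p$.

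There are then unique functions $c_i$ such that $\hat V'=\hat V-\sum c_iU_i$ is orthogonal to every $(e_i,0,0)$. They are uniformly bounded and Lipschitz. The correction changes the $(\delta',w)$-components of $\hat V$ by $O(\delta)$ in the same two senses, and $d\pi$ depends only on these components. Therefore
$$V(z)=\frac{d\pi(\hat V'(\hat z))}{d\hat\tau(\hat V'(\hat z))}$$
has $V_\tau\equiv1$ and satisfies the required bounds, with a constant independent of $p$.

Finally, let $z\in M^a_p\cap Q_t$. The stratum through $\hat z$ lies in the magnified $\hat M^a$, so it projects into $P$. The fields $U_i$ show that this projection is a submersion at $\hat z$. The $p'$-component of $\hat V'(\hat z)$ lies in $T_pP$ and is orthogonal to it, so it vanishes. Thus $\hat V'(\hat z)$ is tangent to the fiber of the stratum over $p$. Since $\pi$ maps this fiber into $M^a_p$, the vector $V(z)$ is tangent to $M^a_p$. ∎

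### B. Fields adapted to the potential

In the rest of this section and in Section VI, $f$ and $\mathcal S$ are as in Proposition 4.3. A field on $\mathbb R^d$ is *admissible* if it is Lipschitz and stratified for $\mathcal S$.

Let $\mathcal F$ be the set of functions $\alpha f+\ell$ with $\alpha\in\mathbb R$ and $\ell$ affine. For $\phi\in\mathcal F$ and admissible $v$, let $\partial_v\phi(x)$ be the derivative of $\phi$ along the stratum of $x$ in the direction $v(x)$.

**Proposition 5.1 (Test fields):** *There is a constant $C$ with the following property. Let $\phi,\psi\in\mathcal F$, let $B(z,r)$ be a ball, and let $I=[s_0,s_0+D]$ with $D>0$. There is a set $G\subset I$, depending definably on these data, with $|G|\ge D/2$. For each $s\in G$ there is an admissible field $v$ with $|v|\le Cr$, $\mathrm{Lip}\,v\le C$, and*
$$|\partial_v\phi|\le C|\phi|,\qquad|\partial_v\psi-D|\le C|\psi-s|\qquad\text{on }B(z,r).\tag{6}$$

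*Proof:* Put
$$\iota(x,t)=\Big(\frac{x-z}r,\ \frac{\phi(x)}{L},\ \frac{\psi(x)-s_0}{L},\ t\Big),$$
and call the two middle coordinates $y_1,y_2$. Choose $L\ge D$, definably in the data, so large that these two coordinates are $(1/r)$-Lipschitz in $x$ and bounded by $1$ on $B(z,2r)$.

Apply Lemma 5.1, with all the data as parameters, to the manifolds
$$\iota(S\times\mathbb R)\quad(S\in\mathcal S),\qquad\{y_1=0\},\qquad\{y_2=D\tau/L\}.$$
Let $G=s_0+DG_p$. For $s=s_0+Dt\in G$ and $x\in B(z,2r)$, let $v(x)$ be $r$ times the first $d$ components of $V(\iota(x,t))$.

Tangency to the graphs shows that $v$ is stratified, with $\partial_v\phi=LV_{y_1}$ and $\partial_v\psi=LV_{y_2}$ at $\iota(x,t)$. Tangency to the hyperplanes gives $V_{y_1}=0$ on the first and $V_{y_2}=D/L$ on the second. Within $Q_t$, the point $\iota(x,t)$ has distances $|\phi(x)|/L$ and $|\psi(x)-s|/L$ from them. So (6) follows from $\mathrm{Lip}\,V\le C$.

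To define $v$ everywhere, multiply it by a $(1/r)$-Lipschitz cutoff that equals $1$ on $B(z,r)$ and vanishes outside $B(z,2r)$. ∎

Near a fixed level, every other level is good, even for polynomially small balls.

**Corollary 5.1 (Fields near a level):** *Let $\mathcal K$ be a ball and $c\in\mathbb R$. There are $M\ge2$ and $s_*\in(0,1)$ with the following property. For $x\in\mathcal K$, $0<|s|\le s_*$ and $r=|s|^{1/M}$, some admissible $v$ satisfies $|v|\le Cr$, $\mathrm{Lip}\,v\le C$, and*
$$\partial_vf\ge|s|/2-C|f-c-s|\qquad\text{on }B(x,r).$$

*Proof:* Call $s>0$ *good for $(z,r)$* if, for some $D>0$, it belongs to the set $G$ associated with $\phi=0$, $\psi=f-c$, the ball $B(z,2r)$, and $I=[D,2D]$. The good values form a definable set that accumulates at $0$. So they include an interval $(0,s_1)$.

Let $h(r)$ be the supremum of the $s_1\le1$ such that every $x\in\mathcal K$ is within $r$ of some $z$ for which all of $(0,s_1)$ is good. This function is definable. It is positive because finitely many balls of radius $r$ cover $\mathcal K$. Hence $h(r)>r^M$ for small $r$ and some $M\ge2$. Now apply (6), noting that $D\ge s/2$.

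For negative $s$, use $I=[-2D,-D]$, and take the larger of the two exponents. ∎

## VI. PATHWISE ESTIMATES

Fix $\bar a\ge1$. Let $F=\varepsilon f$, where $\varepsilon>0$ stands for the current size of the steps.

**Definition 6.1 ($\theta$-path):** *A finite sequence $(x_n)$ is a $\theta$-path for $F$ if $\mathrm{Lip}\,F\le\theta$, $|\Delta x_n|\le\theta$, and the following holds. There are numbers $a_n\in[1,\bar a]$ and a sequence $W$, $\theta$-diffusive on every interval, such that every admissible $v$ satisfies*
$$\big|\langle v(x_n),\Delta x_n-\Delta W_n\rangle+a_n\partial_vF(x_n)\big|\le\theta^2\,\mathrm{Lip}\,v.\tag{7}$$

Consider a $\theta$-path with $N$ steps. Constants $C$ now depend only on $f,\mathcal S,\bar a$. Put $\Lambda=C_*\log(2N)$, where $C_*$ is sufficiently large compared with these constants.

Let $\phi=F-\ell$ with $\ell$ affine, and let $\rho\ge\theta$. We call $[k,l]$ *$\rho$-level for $\phi$* if
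$$|\phi(x_n)|\le\rho^2\ \text{ on }[k,l],\qquad|\nabla\ell|\sqrt{l-k}\le\rho .$$
Subintervals inherit this property.

**Lemma 6.1 (Balance):** *Let $[k,l]$ be $\rho$-level for $\phi$, and put $T=l-k$. Suppose that $x$ is $A$-diffusive on every proper subinterval, where $A\ge\rho$. Then every admissible $v$ satisfies*
$$\Big|\Big\langle v(x_k),\,x_l-x_k-(W_l-W_k)+\nabla\ell\sum_{n=k}^{l-1}a_n\Big\rangle+\sum_{n=k}^{l-1}a_n\partial_v\phi(x_n)\Big|\le\Lambda A^2T\,\mathrm{Lip}\,v.\tag{8}$$

*Proof:* The sequence $y_n=x_n-W_n+\nabla\ell\sum_{m<n}a_m$ is $(2+\bar a)A$-diffusive on proper subintervals. Inequality (7) reads
$$|\langle v(x_n),\Delta y_n\rangle+a_n\partial_v\phi(x_n)|\le\theta^2\,\mathrm{Lip}\,v .$$
Sum over $n$ and apply Lemma 4.1 with $u_n=v(x_n)$. ∎

### A. Motion along a level is diffusive

Put $H=\Lambda^{3d+1}$.

**Proposition 6.1 (Diffusive motion):** *If $[k,l]$ is $\rho$-level for $\phi$, then $x$ is $H\rho$-diffusive on every subinterval of $[k,l]$.*

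*Proof:* Put $A_j=\Lambda^{3(d-j)+1}\rho$. We prove the following claim for $j=d,d-1,\dots,0$. The case $j=0$, with $L=0$, is the proposition.

*Claim $j$.* Let $[k,l]$ be $\rho$-level for $\phi$. Let $v_1,\dots,v_j$ be admissible fields whose values $e_i=v_i(x_k)$ are orthonormal. Suppose that
$$\mathrm{Lip}\,v_i\le L,\qquad|\partial_{v_i}\phi(x_n)|\le L\rho^2\ \text{ on }[k,l],\qquad LA_j\sqrt{l-k}\le\Lambda^{-2}.$$
Then $x$ is $A_j$-diffusive on every subinterval.

Suppose the claim fails. Choose a violating interval $[m,n]$ with $n$ least, and then with $m$ greatest. Put $T=n-m$ and $r=A_j\sqrt T$. Then $Lr\le\Lambda^{-2}$ and $\theta\le r/\Lambda$. By minimality:

- $x$ is $A_j$-diffusive on all proper subintervals of $[m,n]$;
- $x_m,\dots,x_n$ lie in $B(x_m,2r)$;
- $|v_i(x_h)-e_i|\le\Lambda^{-2}$ for $k\le h<n$.

Lemma 6.1 gives
$$|\langle v_i(x_m),x_n-x_m\rangle|\le C\rho\sqrt T+CL\rho^2T+\Lambda Lr^2\le Cr/\Lambda .$$
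The same bound holds with $e_i$ in place of $v_i(x_m)$. But $|x_n-x_m|>r$. This is a contradiction if $j=d$. If $j<d$, there is a unit vector $e$, orthogonal to all the $e_i$, with $\langle e,x_n-x_m\rangle\ge r/2$.

We use this displacement to find one more field. Apply Proposition 5.1 to $\phi$, the function $\psi(x)=\langle e,x-x_m\rangle$, the ball $B(x_m,2r)$ and $I=[r/8,r/4]$. Take any $s\in G$ and put $v_{j+1}=8v/r$. Along the path on $[m,n]$,
$$|v_{j+1}|\le C,\qquad|\partial_{v_{j+1}}\phi|\le C\rho^2/r,\qquad|\langle e,v_{j+1}\rangle-1|\le C|\psi-s|/r,$$
and $\mathrm{Lip}\,v_{j+1}\le C/r$.

Let $h$ be the first time after $m$ with $\psi(x_h)\ge s$. Then $\psi(x_h)\le s+\theta$. Hence $h<n$ and $\langle e,v_{j+1}(x_h)\rangle\ge1/2$. The vectors $v_1(x_h),\dots,v_{j+1}(x_h)$ can therefore be orthonormalized with coefficients bounded by $C$.

The corresponding combinations of the fields satisfy the hypotheses of Claim $j+1$ on $[h,n]$, with $L'=C/r$, because $L'A_{j+1}\sqrt T=C\Lambda^{-3}$. That claim gives $|x_n-x_h|\le r\Lambda^{-3}$. This contradicts $\psi(x_n)-\psi(x_h)\ge r/4-\theta$. ∎

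### B. Paths cannot climb

The next proof finds a direction in which the path moves downhill, and subtracts the slope of $F$ in that direction. If $F$ rises along the path, so does the tilted function. Each repetition uses a new orthogonal direction, and only $d$ are available.

**Proposition 6.2 (No climbing):** *There is $q_0$, depending only on $d$, such that*
$$F(x_l)\le F(x_k)+\Lambda^{q_0}\theta^2\qquad\text{whenever }k\le l.$$

*Proof:* Let $\kappa=\Lambda^{-q}$. Write $X\preceq Y$ if $|X|\le\Lambda^pY$ for an exponent $p$ that depends only on $d$, and in particular not on $q$. Only finitely many such exponents occur. We can therefore fix $q$ so that every quantity shown below to be $\preceq\kappa$ is at most $1/\Lambda$. Put $b_j=\kappa^{j-d-4}\theta^2$.

An *ascent of rank $j$* consists of an interval $[k,l]$, a function $\phi=F-\ell$, orthonormal vectors $e_1,\dots,e_j$ whose span contains $\nabla\ell$, and admissible fields $u_1,\dots,u_j$. With
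$$b=b_j,\qquad T=l-k,\qquad r=\sqrt{bT},\qquad g=b/r,$$
they must satisfy, for $n\in[k,l]$ and $i\le j$,
$$\phi(x_l)-\phi(x_k)\ge b,\qquad\phi(x_n)\preceq b,\qquad\nabla\ell\preceq g,\tag{9}$$
$$\mathrm{Lip}\,u_i\preceq\kappa/r,\qquad u_i(x_n)-e_i\preceq\kappa,\qquad\partial_{u_i}\phi(x_n)\preceq\kappa g.\tag{10}$$

Suppose $F$ rises by $b_0$ from some starting value. Take the first time it has done so, and the last earlier time at which it was at most the starting value. One step changes $F$ by at most $\theta^2$, so this interval gives an ascent of rank $0$, with $\ell$ constant.

We show that an ascent of rank $j\le d$ yields one of rank $j+1$. Rank $d+1$ is impossible, so the proposition follows with $q_0=q(d+4)$.

*Step 1: A short crossing of a thin band.* Normalize $\phi(x_k)=0$, and put $b'=\kappa b$ and $D=b/2$. By (9), the interval is $\rho$-level with $\rho\preceq\sqrt b$. By Proposition 6.1, the path on it lies in a ball of radius $\preceq r$. Apply Proposition 5.1 on that ball with $\psi=\phi$ and $I=[0,D]$. The resulting set $G$ has measure at least $b/4$.

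Let $T_s$ count the $n\in[k,l-1]$ with $s-b'\le\phi(x_n)\le s+3b'$. Then $\int T_s\,ds=4b'T$. By Markov's inequality, some $s\in G$ has $T_s\le32\kappa T$. Let $v$ be its field.

Since $\theta\le\kappa^2\sqrt b$, one step changes $\phi$ by $\preceq\kappa^2b$, hence by at most $b'$. Let $l'$ be the first time in $[k,l]$ with $\phi\ge s+2b'$, and $k'$ the last earlier time with $\phi\le s$. On $[k',l']$, the function $\phi$ rises by at least $2b'$ and stays in $[s-b',s+3b']$. Thus $T'=l'-k'\le32\kappa T$.

Put $r'=\sqrt{b'T'}$ and $g'=b'/r'$. Then $r'\le r$ and $g\le6g'$. So $[k',l']$ is $\rho'$-level for $\phi-s$, with $\rho'\preceq\sqrt{b'}$. By Proposition 6.1, $x$ is $A$-diffusive on its subintervals with $A\preceq\sqrt{b'}$. In particular, this part of the path has diameter $\preceq r'$.

*Step 2: A new downhill direction.* We have $v\preceq r$. By (10), there are numbers $c_i\preceq r$ such that the field $\tilde v=v-\sum c_iu_i$ has value $w=\tilde v(x_{k'})$ orthogonal to all the $e_i$. By (6) and (10),
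$$\mathrm{Lip}\,\tilde v\preceq1,\qquad\partial_{\tilde v}\phi(x_n)-D\preceq\kappa b\quad\text{on }[k',l'].\tag{11}$$
Apply Lemma 6.1 to $\tilde v$ on $[k',l']$. The term containing $\nabla\ell$ vanishes, and the right side of (8) is $\preceq\kappa bT'$. Hence
$$\langle w,\ x_{l'}-x_{k'}-(W_{l'}-W_{k'})\rangle\le-DT'/2.\tag{12}$$
In particular $w\ne0$. Define
$$e_{j+1}=w/|w|,\qquad u_{j+1}=\tilde v/|w|,\qquad\gamma=D/|w|.$$
The left side of (12) is $\preceq|w|r'$, so $\gamma\preceq r'/T'=g'$.

*Step 3: Tilting.* Let $\phi'(x)=\phi(x)-s-\gamma\langle e_{j+1},x-x_{k'}\rangle$. By (12),
$$\gamma\langle e_{j+1},x_{l'}-x_{k'}\rangle\le\gamma\theta\sqrt{T'}-\gamma^2T'/2\le\theta^2/2.$$
So $\phi'$ rises by at least $2b'-\theta^2/2\ge b'$. The other two bounds in (9) hold for the primed data because $\gamma\preceq g'$ and $g\le6g'$.

The old fields still satisfy (10), since $\partial_{u_i}\phi'=\partial_{u_i}\phi-\gamma\langle e_{j+1},u_i\rangle$ and $\langle e_{j+1},u_i\rangle\preceq\kappa$ along the path. For the new field,
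$$\mathrm{Lip}\,u_{j+1}\preceq\gamma/D\preceq\kappa/r'.$$
Hence $u_{j+1}(x_n)-e_{j+1}\preceq\kappa$ on $[k',l']$. Together with (11), this gives
$$\partial_{u_{j+1}}\phi'=\gamma\big(\partial_{\tilde v}\phi/D-\langle e_{j+1},u_{j+1}\rangle\big)\preceq\kappa g'$$
there. We have an ascent of rank $j+1$. ∎

### C. Displacement over a dyadic window

**Proposition 6.3 (Window estimate):** *Let $1/2<\mu<\nu<1$, let $\mathcal K$ be a ball, and let $c\in\mathbb R$. For each large power of two $K$, let $x_K,\dots,x_{8K}$ be a $\theta$-path in $\mathcal K$ for $\varepsilon f$, with $\varepsilon\asymp K^{-\nu}$ and $\theta\asymp K^{-\mu}$. The paths may differ from one $K$ to another. Suppose that $\max_k|f(x_k)-c|\to0$ as $K\to\infty$.*

*Then there are $q,\gamma>0$ such that, for large $K$ and $k,l\in[2K,4K]$,*
$$|f(x_k)-c|\le\Lambda^q\big(K^{\nu-2\mu}+K^{\nu-1-2\gamma}\big),\tag{13}$$
$$|x_l-x_k|\le\Lambda^q\big(K^{1/2-\mu}+K^{-\gamma}\big)\sqrt{|l-k|/K}.\tag{14}$$

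*Proof:* Take $M,s_*$ from Corollary 5.1, and $K$ so large that $\varepsilon\le1$ and $|f-c|\le s_*$ on the path. Put
$$\kappa=(\Lambda H)^{-2},\qquad\eta=\frac{\Lambda^{q_0}\theta^2}{\kappa\varepsilon}+(\varepsilon K)^{-1-1/M}.$$
Suppose $k\le7K$ and $s=f(x_k)-c$ satisfies $|s|\ge\eta$. Put $r=|s|^{1/M}$, $D=\varepsilon|s|$ and $T=\lceil r^2/D\rceil$. Then
$$r^2\le DT\le2r^2,\qquad T\le2K(\varepsilon K)^{-1/M}.$$

We claim that $f$ falls below $f(x_k)-\kappa|s|$ within $T$ steps. Otherwise, by Proposition 6.2, the interval $[k,k+T]$ is $\sqrt{\kappa D}$-level for $F-F(x_k)$. By Proposition 6.1, the path is $(\sqrt D/\Lambda)$-diffusive on its subintervals, and so stays in $B(x_k,2r/\Lambda)$. The field of Corollary 5.1 has $\partial_vF\ge D/4$ along it. Lemma 6.1 now gives
$$DT/4\le Cr^2/\Lambda+CDT/\Lambda,$$
which is false. This proves the claim.

Each use of the claim multiplies a positive value of $f-c$ by at most $1-\kappa$. It multiplies the size of a negative value by at least $1+\kappa$. A succession of $O(\kappa^{-1}\log K)$ uses takes $o(K)$ steps, because $\varepsilon K\asymp K^{1-\nu}$.

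Starting at time $K$, we therefore reach $f-c<\eta$ before time $2K$. Afterwards $f-c\le2\eta$, by Proposition 6.2. If $f-c\le-\eta$ at some time up to $4K$, the same iteration drives $f-c$ below $-s_*$ before time $5K$, which is impossible.

Hence $|f-c|\le2\eta$ on $[2K,4K]$. This is (13), with $\gamma=(1-\nu)/(2M)$. Proposition 6.1 with $\rho^2=2\varepsilon\eta$ gives (14). ∎

## VII. CONVERGENCE TO A SINGLE POINT

**Theorem 7.1 (Point convergence):** *Let $\nu\in(1/2,1)$. Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz and subanalytic, and let $\mathcal X$ be closed, convex and subanalytic. Under Assumption 3.1, every bounded solution of (1) converges to a stationary point $x^*$. Moreover, for some $q,\gamma>0$, which may depend on the solution,*
$$|x_k-x^*|=O\big(k^{1/2-\mu}\log^qk+k^{-\gamma}\big),$$
$$|f(x_k)-f(x^*)|=O\big(k^{\nu-2\mu}\log^qk+k^{\nu-1-\gamma}\big).$$
*In particular, for $\epsilon_k\asymp k^{-\nu}$ and the noise of Lemma 3.1, the iterates converge almost surely on the event that they are bounded.*

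*Proof:* Multiply $f$ by a semialgebraic Lipschitz cutoff that equals $1$ on a large ball, and intersect $\mathcal X$ with that ball. Both become definable, $f$ becomes Lipschitz, and (1) still holds. Stationarity at points inside the ball is unchanged. Choose $\mathcal S$ compatible with $\mathcal X$.

We check that each window $[K,8K]$, for large $K$, is a $\theta$-path. Let $\varepsilon$ be the least step in the window. Put $a_k=\epsilon_k/\varepsilon$, $\theta=2K^{-\mu}$ and $\Delta W_k=w_k$. Write
$$\Delta x_k=-\epsilon_kg_k+w_k-n_k,$$
where $n_k$ is normal to $\mathcal X$ at $x_{k+1}$. Both $|\Delta x_k|$ and $|n_k|$ are at most $|w_k-\epsilon_kg_k|\le\theta$. Also $\varepsilon\,\mathrm{Lip}f\le\theta$.

The stratum of $x_{k+1}$ lies in $\mathcal X$. So $\langle v(x_{k+1}),n_k\rangle=0$ for admissible $v$, and $|\langle v(x_k),n_k\rangle|\le\theta^2\,\mathrm{Lip}\,v$. With Proposition 4.3, this proves (7).

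By Proposition 6.2, $f$ rises by at most $C\Lambda^{q_0}K^{\nu-2\mu}$ within a window. These bounds are summable over powers of two, so $f(x_k)$ converges to some $c$. Proposition 6.3 now applies. The bounds (14) are also summable, so $x_k$ converges. Summing them and using (13) gives the rates, after decreasing $\gamma$.

It remains to prove stationarity. For $z\in\mathcal X$, nonexpansiveness of the projection gives
$$|x_{k+1}-z|^2\le|x_k-z|^2+2\langle x_k-z,w_k-\epsilon_kg_k\rangle+O(k^{-2\mu}).$$
The series $\sum\langle x_k-z,w_k\rangle$ converges, by (2), (14) and Lemma 4.1 on each interval $[2K,4K]$. Hence the partial sums of $\sum\epsilon_k\langle g_k,x_k-z\rangle$ are bounded above.

Let $g$ be a limit point of the $\epsilon_k$-weighted averages of the $g_k$. Since $\partial f$ is convex-valued and upper semicontinuous, $g\in\partial f(x^*)$. Since $\sum\epsilon_k=\infty$, we get $\langle g,z-x^*\rangle\ge0$. ∎

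*Remark 7.1 (Sharpness):* Take $f=0$, $\mathcal X=[0,1]$ and $w_k=\pm k^{-\nu}$ with independent fair signs, where $0<\nu\le1/2$. If $x_k$ converged, at most one endpoint would be active at late times. The partial sums of $w_k$ would then be bounded on one side, which has probability zero. So the threshold $1/2$ cannot be lowered.

For bounded noise, $\mu$ may be taken arbitrarily close to $\nu$. The resulting term $k^{1/2-\nu+o(1)}$ in the rate is already necessary for $f=0$ on $\mathbb R$.

## VIII. SPECIALIZATION TO POTENTIAL GAMES

### A. Gradient play

Let agent $i$ choose $x_i$ in a compact convex subanalytic set $\mathcal X_i$. Suppose the utilities satisfy $\nabla_{x_i}u_i=\nabla_{x_i}\Phi$ for a $C^1$ subanalytic function $\Phi$. In *gradient play*, each agent updates by
$$x_i(k+1)=\Pi_{\mathcal X_i}\big[x_i(k)+\epsilon(k)\big(\nabla_{x_i}u_i(x(k))+\xi_i(k)\big)\big].$$

**Corollary 8.1 (Gradient play):** *Let $\nu\in(1/2,1)$, and let $\xi(k)$ be martingale differences bounded in $L^p$ for some $p>2/(2\nu-1)$. Then $x(k)$ converges almost surely. If each $u_i$ is concave in $x_i$, the limit is a Nash equilibrium.*

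*Proof:* Apply Theorem 7.1 to $-\Phi$ on $\prod_i\mathcal X_i$. Under concavity, stationarity means that each agent plays a best reply. ∎

This covers every finite potential game in which agent $i$ uses the payoff vector $R_i(\cdot,\alpha_{-i}(k))$ against the sampled actions. The mean of this vector differs from $\nabla_{x_i}\Phi$ by a multiple of $(1,\dots,1)$, which projection onto the simplex ignores.

### B. Automata with vanishing perturbations

Akin's square-root coordinates [17] turn the unperturbed mean field of (3) into a gradient. Near the boundary they also produce jumps of size $\sqrt{\epsilon(k)}$ and a singular drift. We filter out the jumps. The singular drift is harmless because admissible fields are tangent to the faces.

**Theorem 8.1 (Automata in potential games):** *Consider any finite potential game with positive payoffs, any initial state, and any $\nu\in(1/2,1)$. If $\zeta_i\le C\epsilon(k)$ for all $i$ and $k$, then $x(k)$ converges almost surely. If also $\zeta_i\ge\epsilon(k)/C$ for all $i$ and $k$, the limit is a Nash equilibrium.*

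The first statement includes the unperturbed scheme, whose limit need not be Nash [1], [18].

*Proof:* Put $\Gamma(x)=\sum_{i,j}x_{ij}(U_{ij}(x)-u_i(x))^2$. By (4),
$$\mathbb E_k\Delta\Phi=\epsilon(k)\Gamma(x(k))+O(\epsilon(k)^2).$$
By supermartingale convergence, $\Phi(x(k))$ converges and $\sum\epsilon(k)\Gamma(x(k))<\infty$, almost surely.

*Step 1: Coordinates.* Fix a window $[K,8K]$. Put $\varepsilon=\epsilon(8K)$, $a_k=\epsilon(k)/\varepsilon$, and
$$y_{ij}=2\sqrt{x_{ij}+\varepsilon},\qquad\Psi(y)=\Phi\big((y_{ij}^2/|y_i|^2)_{i,j}\big).$$
Differentiation gives $\partial_{ij}\Psi(y)=\sqrt{x_{ij}+\varepsilon}\,(U_{ij}(x)-u_i(x))+O(\varepsilon)$. For large $K$ we have $|\Delta x_{ij}|\le C\varepsilon$, $\mathbb E_k(\Delta x_{ij})^2\le C\varepsilon^2(x_{ij}+\varepsilon)$ and $x_{ij}(k+1)\ge x_{ij}(k)/2$. Taylor's formula therefore yields
$$\Delta y_k=\varepsilon a_k\nabla\Psi(y_k)+n_k+w_k,\qquad|n_{k,ij}|\le C\varepsilon^2/y_{k,ij}.\tag{15}$$
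Here $w_k$ is a martingale difference with $|w_k|\le C\sqrt\varepsilon$ and $\mathbb E_k|w_k|^2\le C\varepsilon^2$.

*Step 2: Filtering.* Let $Z_K=0$, $Z_{k+1}=(1-\varepsilon)Z_k+w_k$ and $\tilde y=y-Z$. Multiply $\Psi$ by a semialgebraic $C^3$ cutoff that equals $1$ near the product of the spheres $|y_i|=2$. We may then assume that $\Psi$ is $C^3$ with compact support. Put $B_k=I+a_k\nabla^2\Psi(\tilde y_k)$ and $L=\log^2K$.

Apply Freedman's inequality [19], a union bound, and the Borel–Cantelli lemma. Almost surely, for all large $K$ and all $k,l$ in the window,
$$|Z_k|\le L\sqrt\varepsilon,\qquad\Big|\sum_{m=k}^{l-1}B_mw_m\Big|\le L\varepsilon\sqrt{l-k}\quad\text{if }l-k\ge1/\varepsilon.\tag{16}$$
By (15),
$$\Delta\tilde y_k=\varepsilon a_k\nabla\Psi(\tilde y_k)+n_k+\Delta W_k,\qquad\Delta W_k=\varepsilon B_kZ_k+O(L^2\varepsilon^2),$$
and $|\Delta\tilde y_k|\le C\big(\varepsilon\sqrt{\Gamma(x(k))}+L\varepsilon^{3/2}\big)$.

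We claim that $W$ is $CL\varepsilon$-diffusive on every interval. If its length $T$ is at most $1/\varepsilon$, this follows from $|\Delta W_k|\le CL\varepsilon^{3/2}$.

For longer intervals, substitute $\varepsilon Z_k=w_k-\Delta Z_k$. The sum of $B_kw_k$ is covered by (16). The remainder is harmless because $L^2\varepsilon\sqrt K\to0$. For the last term, sum by parts and use the monotonicity of $a_k$:
$$\Big|\sum B_k\Delta Z_k\Big|\le CL\sqrt\varepsilon\Big(1+\sum|\Delta\tilde y_k|\Big)\le CL\varepsilon\sqrt T.$$
The second inequality uses Cauchy–Schwarz and the bound $\sum\varepsilon\Gamma(x(k))\le1$, valid on late windows. This proves the claim.

*Step 3: Convergence.* Let $f=-\Psi$, and take $\mathcal S$ compatible with the coordinate hyperplanes. An admissible field has $v_{ij}=0$ on $\{y_{ij}=0\}$. Since $y_{k,ij}\ge2\sqrt\varepsilon$,
$$|v_{ij}(\tilde y_k)|\le|\tilde y_{k,ij}|\,\mathrm{Lip}\,v\le Ly_{k,ij}\,\mathrm{Lip}\,v .$$
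Thus $|\langle v(\tilde y_k),n_k\rangle|\le CL\varepsilon^2\,\mathrm{Lip}\,v$. For any $\mu\in(1/2,\nu)$ and large $K$, the sequence $\tilde y$ is therefore a $K^{-\mu}$-path for $\varepsilon f$.

Along it, $\Psi(\tilde y_k)-\Phi(x(k))\to0$ uniformly, so Proposition 6.3 applies. By (14) and (16), the diameter of $x$ on $[2K,4K]$ is bounded by a negative power of $K$. Hence $x(k)$ converges to some $x^*$.

*Step 4: The Nash property.* Assume the lower bound on $\zeta_i$. Fix $i,j$ and a rational $\delta>0$, and consider the event $U_{ij}(x^*)>u_i(x^*)+\delta$. Abbreviate $x=x_{ij}(k)$ and $\epsilon=\epsilon(k)$. On this event, (4) and positivity of the payoffs give, for large $k$,
$$\mathbb E_k\Delta x\ge c\,\epsilon(x+\epsilon),\qquad\mathbb E_k(\Delta x)^2\le C\epsilon^2(x+\epsilon),$$
with a deterministic $c>0$.

Let $Y_k=\log(x+A\epsilon)$, with $A$ a large constant. Use $\Delta\epsilon=o(\epsilon^2)$ and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Eventually,
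$$\mathbb E_k\Delta Y_k\ge\frac{\epsilon(x+\epsilon)}{x+A\epsilon}\Big(\frac c2-\frac CA\Big)\ge\frac{c\,\epsilon}{4A}.$$
The conditional variances are $O(\epsilon)$, so the martingale part of $Y_k$ is $o(\sum_{m<k}\epsilon(m))$ almost surely. This would force $Y_k\to\infty$, although $Y_k$ is bounded above. The event therefore has probability zero. ∎

### C. Automata with fixed perturbations

**Theorem 8.2 (Common-payoff games):** *Consider a finite common-payoff game with positive payoffs, and let $\nu\in(1/2,1)$. Suppose that one of the following holds.*

1. *The perturbation is constant: $\zeta_i\equiv\lambda\in(0,1)$.*
2. *Every agent has two actions, and the perturbation acts only near the vertices, as in [1]:*
$$\zeta_i=\lambda\Big(\frac{(\max_jx_{ij}-\beta)_+}{1-\beta}\Big)^2,\qquad\tfrac12<\beta<1,\quad0<\lambda<\tfrac{1-\beta}2 .$$

*Then $\sigma(k)$ converges almost surely. Its limit satisfies $U_{ij}\le u/(1-\lambda)$ for all $i,j$, where $u$ is the common expected payoff.*

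*Proof:* In each case we find coordinates $y$ and a function $\Psi$, definable and $C^1$ near the compact range of $y$, such that $|\Delta y|\le C\epsilon(k)$ and
$$\mathbb E_k\Delta y=\epsilon(k)\,u\,\nabla\Psi(y)+O(\epsilon(k)^2).\tag{17}$$

In case 1, $\sigma_{ij}\ge\lambda/|\mathcal A_i|$. We use the analogue of Hofbauer's selection–mutation potential [20],
$$G=(1-\lambda)\log u+\sum_{i,j}\frac\lambda{|\mathcal A_i|}\log\sigma_{ij}.$$
By (4),
$$\mathbb E_k\Delta\sigma_{ij}=\epsilon(k)\,u\,\sigma_{ij}\Big(\partial_{ij}G-\sum_l\sigma_{il}\partial_{il}G\Big).$$
So (17) holds with $y_{ij}=2\sqrt{\sigma_{ij}}$ and $\Psi(y)=G((y_{ij}^2/|y_i|^2)_{i,j})$.

In case 2, write $x_i$ and $\sigma_i=\varphi(x_i)$ for the weights of the first action. The function $\varphi$ is $C^1$ and piecewise polynomial, with $\varphi'\ge1/4$ and $\lambda/2\le\varphi\le1-\lambda/2$. Equation (4) becomes
$$\mathbb E_k\Delta x_i=\epsilon(k)\,u\,\big[\sigma_i(1-\sigma_i)\,\partial_{\sigma_i}\log u+\sigma_i-x_i\big].$$
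Then (17) holds with
$$y_i=\int_0^{x_i}\sqrt{\frac{\varphi'(t)}{\varphi(t)(1-\varphi(t))}}\,dt,\qquad\Psi=\log u+\sum_i\int_0^{x_i}\frac{\varphi'(t)(\varphi(t)-t)}{\varphi(t)(1-\varphi(t))}\,dt .$$
The integrands are Lipschitz and are analytic on each of three closed intervals. This gives the required smoothness and definability.

In both cases $y$ solves (1) with $f=-\Psi$, cut off away from the range of $y$, with no constraint, and with steps $\epsilon(k)u\asymp k^{-\nu}$. The martingale part satisfies (2) by Lemma 3.1. The remainder in (17) satisfies it because $\nu>1/2$. By Theorem 7.1, $y$ converges to a zero of $\nabla\Psi$.

At the limit, the mean field in (4) vanishes, so $\sigma_{ij}U_{ij}=x_{ij}u$. Since $\sigma_{ij}>0$ and $\sigma_{ij}\ge(1-\lambda)x_{ij}$, the stated bound follows. ∎

## IX. CONCLUSIONS

For locally Lipschitz subanalytic potentials and noise with enough moments, bounded subgradient learning converges to a single point for every exponent $\nu\in(1/2,1)$. The threshold $1/2$ is sharp. Convergence holds even when the drift has infinite length, because test fields from Lipschitz stratifications capture its cancellations. The same estimates give point convergence of learning automata in the cases of Theorems 8.1 and 8.2, with no assumption on the set of equilibria.

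Two cases are not covered. At $\nu=1$, the logarithmic losses in Proposition 6.3 are too large; for unconstrained analytic potentials this exponent is treated in [3], [4]. For a fixed perturbation in a general potential game, we do not have the gradient structure that the method requires.
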